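# A Bitwidth Threshold for Directly Quantizing Preconditioners with Random Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo uses both a preconditioner and its inverse root. Its 4-bit version quantizes the eigenvector matrix, because standard rounding of the preconditioner damages the root. We ask whether a better codebook or rounding rule could remove this disadvantage. We consider preconditioners of order $n$ with uniformly random eigenvectors and a worst-case spectrum of condition number at most $\kappa$, and require one stored matrix to approximate both the preconditioner and its inverse root. The answer changes at the bitwidth
$$b^*=\min\{\log_2\kappa,\ \tfrac12\log_2 n\}.$$
Until $b$ is within $O(\log\log n)$ of $b^*$, with high probability every matrix with $b$-bit off-diagonal entries has relative error $\Omega(1)$ in the spectral norm and $\Omega(1/b)$ in the Frobenius norm. The latter bound improves to $\Omega(1/\sqrt b)$ for $b\le b^*/3-O(1)$. These bounds hold even if the codebook, the rounding and a full-precision diagonal are optimized for the given matrix. Eigenvector quantization, in comparison, has expected Frobenius error $O(2^{-b})$. Conversely, we construct a direct quantization with error $\eta$ in both norms using $b^*+O(\log\log n+\log(1/\eta))$ bits per entry. Our results are asymptotic and concern the compression of a single matrix.

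## 1 Introduction

Shampoo [2] accumulates a positive definite (PD) matrix $A$ and multiplies gradients by $A^{-1/4}$. These matrices take up much of its memory, so it is natural to store them at a low bitwidth. Wang, Zhou, Li and Huang [1] found that quantizing the eigenvector matrix of $A$ works much better than quantizing $A$.

Their analysis has two parts. Lemma 1 of [1] bounds the effect of perturbing the eigenvectors, independently of the spectrum. Proposition 1 of [1] shows that perturbing $A$ can be at least twice as harmful, under the assumption that quantization moves the small eigenvalues to $0.02\lambda_{\max}$. A quantizer need not obey this assumption. A symmetric matrix with $b$-bit entries holds about $bn^2/2$ bits, enough to describe the eigenvectors accurately. A good rounding rule might therefore steer its errors away from the small eigenvalues.

**Contributions:** We determine when this is possible for preconditioners with uniformly random eigenvectors, the model used for the synthetic test matrix in [1].

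Firstly, we prove a lower bound for all codebooks and all rounding rules (Theorem 2). For a suitable spectrum with two distinct values and bitwidths below $b^*-O(\log\log n)$, any low-bit matrix close to $A$ must lift many small eigenvalues. In this range, the gap between the two formats is exponential in $b$, with no assumption on the quantization error.

Secondly, we show where the advantage ends (Theorem 1). Direct quantization reaches error $\eta$ with $b^*+O(\log\log n+\log(1/\eta))$ bits. In particular, about $\frac12\log_2n$ bits suffice however large the condition number is.

Finally, the two results locate the necessary bitwidth up to that additive term (Corollary 1). This holds for every sufficiently small spectral error, and for Frobenius errors below a small multiple of $1/\log n$.

## 2 Preliminaries

**Notations.** We write $\log$ for $\log_2$ and put $\ell=\log n$, where $n\ge2$. The letters $c,C$ denote positive absolute constants that may change between statements. We write $\sigma_j(M)$ for the $j$-th largest singular value of $M$, and $\gamma_k$ for the standard Gaussian measure on $\mathbb R^k$. The Fourier transform of a measure is $\widehat\mu(v)=\int e^{\mathrm i\langle x,v\rangle}d\mu(x)$. *Stochastic rounding* replaces each number, independently and without bias, by one of its two neighbors in a grid.

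### 2.1 Preconditioners and Their Errors

Fix $p\in[1/4,1]$. Shampoo uses $p=1/4$. For PD matrices $A,\widehat A$ and $\star\in\{F,2\}$, define
$$\operatorname{err}_\star(\widehat A,A)=\max_{s\in\{1,-p\}}\frac{\|\widehat A^s-A^s\|_\star}{\|A^s\|_\star}.$$
For $\star=F$, the two ratios are normwise relative errors in the sense of [1]. Both matter, since the stored matrix is updated as a statistic and is also used to compute the root.

We say that $A=U\Lambda U^{\mathsf T}$ has *random eigenvectors* if $\Lambda=\operatorname{Diag}(\lambda_i)$ is fixed and $U$ is a Haar orthogonal matrix. Every preconditioner takes this form after a uniformly random change of basis. Throughout, $\lambda_{\max}/\lambda_{\min}\le\kappa$ and $b^*=\min\{\log\kappa,\ell/2\}$.

### 2.2 Quantization Formats

Let $b\ge1$ be an integer. A square matrix is a *$b$-bit matrix* if its off-diagonal entries take at most $2^b$ distinct real values. It is *columnwise $b$-bit* if this holds within each column. The values may depend on $A$. The diagonal is unrestricted, so damping is included.

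Our upper bound produces $b$-bit matrices, and our lower bound covers the larger columnwise class. Block-wise quantization [4] with $b$-bit codes and $t$-bit scales produces a $(b+t)$-bit matrix. Hence 32-bit scales change the bitwidth by at most an additive constant.

## 3 Methodology

This section constructs a direct quantization whose bitwidth is close to $b^*$. All proofs are in Appendix B.

### 3.1 Rounding with Relative Precision

We start with a floating-point variant of the random quantization of Achlioptas and McSherry [7].

**Lemma 1.** *Let $M\in\mathbb R^{n\times n}$ be symmetric and $0<\varepsilon\le1$. There is a symmetric $\widehat M$ with at most $C\ell^2/\varepsilon$ distinct entries that vanishes wherever $M$ does and satisfies $\|\widehat M-M\|_2\le\varepsilon\|M\|_2$.*

Taking $\varepsilon$ of order $\eta/\kappa$ gives error $\eta$ with about $\log\kappa$ bits. The rest of this section removes the dependence on $\kappa$.

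### 3.2 Protecting the Smallest Eigenvalues

A few very small eigenvalues can carry much of $\|A^{-p}\|_F$. We cancel the rounding error on their eigenspace by successive corrections. Each correction is supported on its own group of rows and columns, so no entry is corrected more than twice.

**Lemma 2.** *Let $K\in\mathbb R^{n\times d}$ have orthonormal columns, and let $R\ge1$. Let $I_1,\dots,I_N$ be disjoint sets of rows whose submatrices satisfy $\sigma_d(K_{I_j})\ge1/R$. For every symmetric $W$ and $0<\varepsilon\le1$, there are symmetric $E,E'$ such that*
$$EK=0,\qquad\|E\|_2\le8R^2\varepsilon\|W\|_2,\qquad\|E'\|_2\le2^{-N}\varepsilon\|W\|_2,$$
*and $\widehat W=W+E+E'$ has at most $CN^2R^4\ell^6/\varepsilon$ distinct entries.*

### 3.3 Overall Algorithm

For the large eigenvalues, we round the eigenvectors and then multiply the factors out. This does not increase the rank. The entries of the product are integer multiples of one unit, and cancellation limits their range to about $\sqrt n$ units. Algorithm 1 adds this product to a rounded copy of the remaining part.

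> **Algorithm 1** Direct quantization of $A=U\Lambda U^{\mathsf T}$ with parameter $0<\eta\le1/4$
>
> 1. Rescale $A$ so that $\sum_i\lambda_i^{-2p}=n$. Set $\tau=\eta^{-4}$, $\omega=\eta\|A\|_F/\sqrt n$ and $\varepsilon_1=\eta/(28\sqrt\ell)$.
> 2. Set $\Lambda_{\rm lo}=\operatorname{Diag}(\min\{\lambda_i,\tau\})$ and $\Lambda_{\rm hi}=\operatorname{Diag}(\omega\lfloor(\lambda_i-\tau)_+/\omega\rfloor)$. Let $S$ index the nonzero entries of $\Lambda_{\rm hi}$.
> 3. Stochastically round $U$ to a matrix $V$ with entries in $\Delta\mathbb Z$, where $\Delta=c\varepsilon_1/\sqrt{n\ell}$. Set $B=V\Lambda_{\rm hi}V^{\mathsf T}$.
> 4. Let $\mathcal U,\mathcal V$ be the spans of the columns of $U,V$ indexed by $S$. Let $O$ rotate $\mathcal U$ onto $\mathcal V$ through their principal angles.
> 5. Set $W=OU\Lambda_{\rm lo}U^{\mathsf T}O^{\mathsf T}$. Let $K$ consist of the columns of $OU$ with $\lambda_i<\ell^{-4}$.
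> 6. Apply Lemma 2 with $N=\lceil2\ell\rceil$ fixed groups of $\lfloor n/N\rfloor$ rows, $R=14\sqrt\ell$ and $\varepsilon=\eta/(8R^2\tau\ell^4)$.
> 7. Return $B+\widehat W$, with the scaling undone.

**Theorem 1.** *Let $A$ have random eigenvectors and any spectrum of condition number at most $\kappa$. Let $0<\eta\le1/2$ and $b\ge b^*+C\log(\ell/\eta)$. With probability at least $1-1/n$, there is a PD $b$-bit matrix $\widehat A$ with $\operatorname{err}_F(\widehat A,A)\le\eta$ and $\operatorname{err}_2(\widehat A,A)\le\eta$.*

## 4 Theoretical Analysis

We now show that neither term in $b^*$ can be improved. Up to scaling, a random projection of rank $k\ll n$ is close to the Gram matrix of Gaussian vectors $g_i\in\mathbb R^k$. Any nearby matrix of rank $2k$ then has entries
$$\langle g_i,g_j\rangle+\langle\tilde g_i,\tilde h_j\rangle,$$
where most of the vectors $\tilde g_i,\tilde h_j$ are short. The first term is spread over a range of order $\sqrt k$. The quantizer controls the second term, which can be as large as a constant multiple of $k$. The first lemma shows that the sum remains spread out, down to intervals of length one, when the two sides are independent.

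**Lemma 3.** *There is an absolute constant $a>0$ with the following property. Let $\mu,\nu$ be measures of mass at most one on $\mathbb R^k\times\mathbb R^r$ whose marginals on $\mathbb R^k$ are at most $e^{ak}\gamma_k$. Suppose that $\mu$ is supported on points $x=(g,\tilde g)$ with $\|\tilde g\|^2\le ak$. Suppose that $\nu$ is supported on points $y=(h,\tilde h)$ with $\|h\|^2\le4k$ and $\|\tilde h\|^2\le ak$. Then for every $w\ge1$,*
$$\int\sup_{s\in\mathbb R}\mu\{x:|\langle x,y\rangle-s|\le w\}\,d\nu(y)\le\frac{Cw}{\sqrt k}.$$

A quantizer sees the whole matrix, so its choices for a row and a column are dependent. The next lemma handles this by conditioning on a small fraction of the rows.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal E$ be a nonempty finite set of vectors in $\mathbb R^r$ of squared norm at most $ak$. Let $\mathcal S$ be a nonempty finite family of sets of at most $q$ real numbers. Suppose that $q,w,D\ge1$, $L\ge\max\{k,\ln(|\mathcal E||\mathcal S|)\}$, and*
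$$qw\le c_02^{-D}\sqrt k,\qquad L^2\le c_0Dkm.$$
*Draw $g_1,\dots,g_m,h_1,\dots,h_m$ independently from $\gamma_k$. With probability at least $1/2$, for every choice of $\tilde g_i,\tilde h_j\in\mathcal E$ and $S_j\in\mathcal S$, fewer than $m^2/2$ pairs $(i,j)$ satisfy*
$$\operatorname{dist}\big(\langle g_i,h_j\rangle+\langle\tilde g_i,\tilde h_j\rangle,\ S_j\big)\le w.\tag{1}$$

These lemmas imply that quantization must create large singular values.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. Let $1\le D\le b$ and $4^{b+D}/c\le k\le cDn/b^2$. Let $P$ be the orthogonal projection onto a uniformly random $k$-dimensional subspace of $\mathbb R^n$. With probability at least $1-e^{-n}$, every columnwise $b$-bit matrix $M$ with $\|M-P\|_F\le c\sqrt k$ satisfies*
$$\sigma_{2k+1}(M)>c\,2^{-b-D}\sqrt{k/n}.$$

This is a proved counterpart of the lifting of small eigenvalues that is assumed in [1]. It yields our main result.

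**Theorem 2.** *Let $1\le D\le b$ and $b+D+\log b+C\le b^*$. There is a spectrum with only the values $1$ and $\kappa$ for which the following holds. If $A$ has this spectrum and random eigenvectors, then with probability at least $1-e^{-n}$ every PD columnwise $b$-bit matrix $\widehat A$ satisfies*
$$\operatorname{err}_F(\widehat A,A)\ge\frac{c\sqrt D}{b},\qquad\operatorname{err}_2(\widehat A,A)\ge c.$$

The choice $D=1$ applies until $b$ is within $\log\ell+O(1)$ of $b^*$. The choice $D=b$ applies when $b\le(b^*-C)/3$ and gives Frobenius error at least $c/\sqrt b$. For comparison, the argument of [1, Lemma 1] and a standard scalar quantizer give the following bound.

**Proposition 2.** *Let $A=U\Lambda U^{\mathsf T}$ have random eigenvectors and any spectrum. One can round $U$ entrywise to a matrix $V$ with at most $2^b$ values so that a nearest orthogonal matrix $Q$ to $V$ satisfies $\mathbb E\operatorname{err}_F(Q\Lambda Q^{\mathsf T},A)\le C2^{-b}$.*

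Wang et al. point out that symmetry lets $A$ use twice the bitwidth of $U$ in the same memory. Theorem 2 shows that this does not close the gap. As long as $2b\le(b^*-C)/3$, the worst-case errors at equal memory are $\Omega(1/\sqrt b)$ and $O(2^{-b})$.

**Corollary 1.** *Let $b_\star(\eta)$ be the least $b$ such that, for every spectrum of condition number at most $\kappa$, with probability at least $1/2$ over random eigenvectors some PD $b$-bit matrix has $\operatorname{err}_\star\le\eta$. Then*
$$|b_\star(\eta)-b^*|\le C\log(\ell/\eta)$$
*whenever $\star=2$ and $0<\eta<c$, or $\star=F$ and $0<\eta<c/\ell$.*

## 5 Related Work

**Low-bit optimizer states.** Dettmers et al. [4] use block-wise quantization for first-order optimizers. The work closest to ours is [1], which supplies the question, the error measure and the argument behind Proposition 2. Li et al. [3] later quantize Cholesky factors with error feedback and prove convergence under bounds on the preconditioners. These papers analyze particular quantizers. We know of no earlier lower bound for inverse roots that covers every entrywise codebook and rounding rule.

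**Matrix quantization.** Ordentlich and Polyanskiy [5] study rate-distortion limits for matrix products. Our lower bound has a different source, since the matrices in Theorem 2 have short descriptions in another format. The classical bound $n\le\binom{k+q}{q}$ for $n$ unit vectors in $\mathbb R^k$ with $q$ pairwise inner products [6] requires exact rank, and it is vacuous for $q\ge2$ and $k\ge\sqrt{2n}$. Our construction uses random rounding [7] and low-precision factors [8]. The successive corrections in Lemma 2 resemble the golfing scheme of Gross [9].

**Anti-concentration of inner products.** Inner products of independent sources of high entropy are studied by Chor and Goldreich [10] and by Chakrabarti and Regev [11]. Rao and Yehudayoff [12] prove an $O(1/\sqrt k)$ bound on point probabilities for large subsets of the cube. Lemma 3 is a Gaussian analogue that also allows an adversarial term $\langle\tilde g,\tilde h\rangle$ of any dimension. The conditioning step in Lemma 4 is the pinning argument of Montanari [13] and of Raghavendra and Tan [14].

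## 6 Conclusions, Limitations, and Broader Impact

For random eigenvectors and worst-case spectra, direct quantization needs about $\min\{\log\kappa,\frac12\log n\}$ bits per entry at the accuracies of Corollary 1. Below this threshold, no codebook or rounding rule achieves the exponential error decay of eigenvector quantization.

**Limitations.** Our constants are too weak to give numerical conclusions at $b=4$ and $n=1200$, and we report no experiments. In the Frobenius norm we prove error $c\sqrt D/b$ rather than a constant, so the bitwidth needed for a fixed Frobenius error remains open. The $\frac12\log n$ upper bound uses random eigenvectors. We do not cover Cholesky factors or the convergence of training.

**Broader Impact.** The results may help designers of memory-efficient optimizers decide when to change the stored representation instead of tuning the quantizer.

## Appendix A: Technical Tools

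We use the following standard facts.

**(T1)** [15] A finite measure $\mu$ on $\mathbb R$ satisfies $\sup_s\mu([s-w,s+w])\le Cw\int_{-1/w}^{1/w}|\widehat\mu(\theta)|\,d\theta$.

**(T2)** [16] Let $\Xi$ be symmetric of order $n$, with independent centered entries on and above the diagonal and $|\Xi_{ij}|\le\beta_{ij}$. Then $\Pr(\|\Xi\|_2\ge t)\le2ne^{-t^2/(8\sigma^2)}$, where $\sigma^2=\max_i\sum_j\beta_{ij}^2$. A nonsymmetric matrix is handled through its symmetric dilation.

**(T3)** [17] If $f$ is 1-Lipschitz on $SO(n)$ in the Frobenius norm and $n\ge3$, then $\Pr(|f-\mathbb Ef|\ge t)\le2e^{-cnt^2}$. A uniform unit vector $u\in\mathbb R^n$ satisfies $\Pr(|\langle u,v\rangle|>t\|v\|)\le2e^{-nt^2/2}$.

**(T4)** [18] For $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

**(T5)** If $(1-\eta)A\preceq\widehat A\preceq(1+\eta)A$ with $\eta\le1/2$, then $\operatorname{err}_\star(\widehat A,A)\le2\eta$ in both norms. Indeed, the Löwner–Heinz inequality [19] gives $\pm(\widehat A^s-A^s)\preceq2\eta A^s$ for $s\in\{1,-p\}$. Moreover, $\pm X\preceq Y$ implies $\|X\|_\star\le\|Y\|_\star$, as one sees in an eigenbasis of $X$.

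**(T6)** With information measured in nats, $\sum_iI(Z_i;F)\le I((Z_i)_i;F)$ for independent $Z_i$. For any event $\mathcal H$, $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(\mathcal H)\ln(1/\mathbb P'(\mathcal H))-\ln2$.

## Appendix B: Proofs

### Proof of Lemma 1

We may assume $\|M\|_2=1$. Put $\varepsilon'=c\varepsilon/\sqrt\ell$. Take a symmetric grid in $[-1,1]$ containing $0$ and $\pm1$, with spacing at most $\varepsilon'/\sqrt n$ inside $[-n^{-1/2},n^{-1/2}]$ and relative spacing at most $\varepsilon'$ outside. Such a grid needs $O(\ell/\varepsilon')$ points.

Round the upper triangle stochastically and reflect it. Zeros are preserved. The errors are bounded by $\beta_{ij}=\varepsilon'(|M_{ij}|+n^{-1/2})$. Every row of $M$ has norm at most one, so $\sum_j\beta_{ij}^2\le4\varepsilon'^2$. By (T2), the error has spectral norm at most $\varepsilon$ with positive probability. ∎

### Proof of Lemma 2

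If $d=0$, apply Lemma 1. Otherwise, define $\Pi_jx=KK_{I_j}^{+}x_{I_j}$, where $+$ denotes the pseudoinverse. Then $\Pi_jK=K$, $\|\Pi_j\|_2\le R$, and the columns of $\Pi_j$ outside $I_j$ vanish. For symmetric $X$, put
$$\mathcal T_j(X)=(I-\Pi_j)^{\mathsf T}X(I-\Pi_j).$$
We have $\mathcal T_j(X)K=0$ and $\|\mathcal T_j(X)-X\|_2\le3R^2\|X\|_2$. An entry of $\mathcal T_j(X)-X$ vanishes unless its row or column lies in $I_j$.

Let $\widehat W_0$ be given by Lemma 1 for $W$ with accuracy $\varepsilon$, and put $\Xi_0=\widehat W_0-W$. For $j=1,\dots,N$, apply Lemma 1 with accuracy $1/(6R^2)$ to
$$W_j=\mathcal T_j(\Xi_{j-1})-\Xi_{j-1}.$$
Call the result $\widehat W_j$, and put $\Xi_j=\widehat W_j-W_j$. Then $\|\Xi_j\|_2\le\frac12\|\Xi_{j-1}\|_2$, and telescoping gives
$$\widehat W:=\sum_{j=0}^N\widehat W_j=W+\sum_{j=1}^N\mathcal T_j(\Xi_{j-1})+\Xi_N.$$
Let $E$ be the sum on the right and let $E'=\Xi_N$. The norm bounds follow from $\|\mathcal T_j(X)\|_2\le4R^2\|X\|_2$.

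Since the groups are disjoint, each entry of $\widehat W$ is an entry of $\widehat W_0$ plus at most two entries of the other $\widehat W_j$. The number of possible values is at most $(C\ell^2/\varepsilon)(CNR^2\ell^2)^2$. ∎

### Proof of Theorem 1

If $b^*=\log\kappa$, apply Lemma 1 with $\varepsilon=\eta/(2\kappa)$ and then (T5).

Otherwise, we may assume that $n$ exceeds an absolute constant, since for smaller $n$ we can take $\widehat A=A$. It suffices to show that Algorithm 1 can produce error $C\eta$ with $\sqrt n(\ell/\eta)^C$ off-diagonal values.

*Properties of $U$.* After rescaling, $\lambda_{\min}\ge n^{-2}$, and the number $d$ of eigenvalues below $\ell^{-4}$ is at most $n/\ell^2$. Let $K_0$ consist of the corresponding columns of $U$, and let $r_i$ denote the rows of $U$. With probability at least $1-1/n$, the following hold:

1. $\max_{i,j}|U_{ij}|\le C\sqrt{\ell/n}$.
2. $|\langle\Lambda_{\rm hi}r_i,r_j\rangle|\le C\ell\|A\|_F/n$ for all $i\ne j$.
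3. If $d\ge1$, then $\sigma_d((K_0)_{I_j})\ge1/(7\sqrt\ell)$ for all $j$.

Property 1 follows from (T3), and it gives $\|\Lambda_{\rm hi}r_i\|\le C\sqrt{\ell/n}\,\|A\|_F$. Given $r_i$, the row $r_j$ is uniform on the unit sphere of $r_i^\perp$, so (T3) also gives property 2. For property 3, $K_0$ has the law of $G(G^{\mathsf T}G)^{-1/2}$ with $G$ Gaussian. By (T4), with high probability $\|G\|_2\le2\sqrt n$ and $\sigma_d(G_{I_j})\ge\frac12\sqrt{n/(3\ell)}$ for all $j$. Fix such a $U$.

*The large eigenvalues.* Let $\xi_i$ denote the rows of $V-U$. For $i\ne j$,
$$B_{ij}=\langle\Lambda_{\rm hi}r_i,r_j\rangle+\langle\xi_i,\Lambda_{\rm hi}r_j\rangle+\langle\Lambda_{\rm hi}(r_i+\xi_i),\xi_j\rangle.$$
The entries of $V$ also satisfy property 1. Apply Hoeffding's inequality to the last two terms, conditioning on $\xi_i$ in the last one, and apply (T2) to $V-U$. With positive probability,
$$\|V-U\|_2\le\varepsilon_1,\qquad\max_{i\ne j}|B_{ij}|\le C\ell\|A\|_F/n.$$
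Fix such a $V$. All entries of $B$ lie in $\omega\Delta^2\mathbb Z$, so $B$ has at most $C\sqrt n\,\ell^3/\eta^3$ off-diagonal values.

The spaces $\mathcal U,\mathcal V$ have equal dimension, and the sines of their principal angles are at most $\varepsilon_1$. Hence $\|O-I\|_2\le2\varepsilon_1$. Put $A_0=U\Lambda_{\rm lo}U^{\mathsf T}$ and $A_1=B+W$. The diagonal entries of $\Lambda-\Lambda_{\rm lo}-\Lambda_{\rm hi}$ lie in $[0,\omega]$. In either norm, therefore,
$$\|A_1-A\|_\star\le\|B-U\Lambda_{\rm hi}U^{\mathsf T}\|_\star+\|W-A_0\|_\star+\eta\|A\|_\star\le(7\varepsilon_1+\eta)\|A\|_\star.$$

The matrix $W$ equals $\tau I$ on $\mathcal V$, and $B\succeq0$ has range in $\mathcal V$. Thus $\|A_1^{-p}-W^{-p}\|_2\le\tau^{-p}\le\eta$. Similarly, $\|A_0^{-p}-A^{-p}\|_2\le\eta$. We also have $W^{-p}=OA_0^{-p}O^{\mathsf T}$, $\|A^{-p}\|_F=\sqrt n$ and $\|A^{-p}\|_2\ge1$. Together these give
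$$\|A_1^{-p}-A^{-p}\|_\star\le(2\eta+8\varepsilon_1)\|A^{-p}\|_\star.$$
So $\operatorname{err}_\star(A_1,A)\le10\eta$.

*The small eigenvalues.* Since $K=OK_0$ and $2\varepsilon_1\le1/(14\sqrt\ell)$, property 3 verifies the hypothesis of Lemma 2. As $\|W\|_2\le\tau$, that lemma gives
$$\pm E\preceq\eta\ell^{-4}(I-KK^{\mathsf T})\preceq\eta W,\qquad\pm E'\preceq\eta n^{-2}I\preceq\eta W.$$
Therefore $\widehat A=B+\widehat W$ lies between $(1-2\eta)A_1$ and $(1+2\eta)A_1$. It is PD, and (T5) gives $\operatorname{err}_\star(\widehat A,A)\le C\eta$. Finally, $\widehat W$ has at most $(\ell/\eta)^C$ distinct entries. Multiplying by the count for $B$ completes the proof. ∎

### Proof of Lemma 3

Put $\rho=e^{-8}$ and $a=\rho^2/80$. Fix $0<|\theta|\le1$, and let
$$\Omega=\{y:|\widehat\mu(\theta y)|>2e^{-a\theta^2k}\}.$$
We claim that $\nu(\Omega)\le e^{-k}$. The claim gives $\int|\widehat\mu(\theta y)|\,d\nu\le3e^{-a\theta^2k}$. Applying (T1) for each $y$ and integrating then proves the lemma. Suppose, for a contradiction, that $\nu(\Omega)>e^{-k}$.

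*Step 1: a subgaussian measure on $\Omega$.* Let $v$ maximize
$$\Phi(v)=e^{-\|v\|^2/2}\int_\Omega e^{\langle v,h\rangle}\,d\nu.$$
A maximizer exists because $h$ is bounded. Let $\pi$ be the probability measure proportional to $e^{\langle v,h\rangle}1_\Omega\,\nu$. Stationarity gives $v=\mathbb E_\pi h$, so $\|v\|\le2\sqrt k$. The normalizing constant of $\pi$ is at least $\Phi(v)\ge\Phi(0)>e^{-k}$. Hence the $h$-marginal of $\pi$ is at most $e^{6k}\gamma_k$.

The inequality $\Phi(v+u)\le\Phi(v)$ says that $\mathbb E_\pi e^{\langle u,h-v\rangle}\le e^{\|u\|^2/2}$. Also, every ball of radius $\rho\sqrt k$ has Gaussian measure at most $(\sqrt e\rho)^k$. Thus the difference $z=h-h'$ of two independent samples from $\pi$ satisfies
$$\mathbb Ee^{\langle u,z\rangle}\le e^{\|u\|^2},\qquad\Pr(\|z\|\le\rho\sqrt k)\le e^{-k}.$$

*Step 2: sums of differences are rarely short.* For fixed $u$ and $0<\lambda\le1$, Cauchy–Schwarz gives
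$$\begin{aligned}\mathbb Ee^{-\lambda\|u+z\|^2}&\le e^{-\lambda\|u\|^2}\big(\mathbb Ee^{-4\lambda\langle u,z\rangle}\big)^{1/2}\big(\mathbb Ee^{-2\lambda\|z\|^2}\big)^{1/2}\\&\le\sqrt2\,e^{-\lambda\rho^2k}\,e^{-(\lambda-8\lambda^2)\|u\|^2}.\end{aligned}$$
Let $t=\lceil1/(8\theta^2)\rceil$, and let $z_1,\dots,z_t$ be independent copies of $z$. Integrate them out one at a time, starting from $\lambda=\theta^2/2$. Each step lowers $\lambda$ by at most $2\theta^4$, so all $t$ values used lie in $[\theta^2/4,\theta^2/2]$. Therefore
$$\mathbb E\exp\Big(-\tfrac{\theta^2}{2}\|z_1+\dots+z_t\|^2\Big)\le\big(\sqrt2\,e^{-\rho^2\theta^2k/4}\big)^t.\tag{2}$$

*Step 3: removing the adversarial coordinates.* Choose phases $\chi(y)$ with $\chi(y)\widehat\mu(\theta y)=|\widehat\mu(\theta y)|$, and define
$$F(x)=\mathbb E_{y\sim\pi}\,\chi(y)e^{\mathrm i\theta\langle x,y\rangle}.$$
Let $\zeta\sim\gamma_r$. By the definition of $\Omega$,
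$$J:=\int\mathbb E_\zeta F(g,\tilde g+\zeta)\,d\mu=\mathbb E_\pi|\widehat\mu(\theta y)|\,e^{-\theta^2\|\tilde h\|^2/2}\ge2e^{-3a\theta^2k/2}.\tag{3}$$

The density of $\tilde g+\zeta$ with respect to $\gamma_r$ has second moment $e^{\|\tilde g\|^2}\le e^{ak}$. We use Jensen's inequality, then Cauchy–Schwarz with this density, and then the bound on the marginal of $\mu$:
$$\begin{aligned}J^{2t}&\le\int\big(\mathbb E_\zeta|F(g,\tilde g+\zeta)|^t\big)^2d\mu\\&\le e^{ak}\int\mathbb E_\zeta|F(g,\zeta)|^{2t}\,d\mu\le e^{2ak}\int|F|^{2t}\,d\gamma_{k+r}.\end{aligned}$$
Expand $|F|^{2t}$ using independent samples $y_j,y_j'$ from $\pi$. The last integral is at most $\mathbb E\exp(-\frac{\theta^2}2\|\sum_j(y_j-y_j')\|^2)$, which is at most the left side of (2). Taking $2t$-th roots and using $1/t\le8\theta^2$ yields
$$J\le2^{1/4}e^{(8a-\rho^2/8)\theta^2k}=2^{1/4}e^{-2a\theta^2k}.$$
This contradicts (3). ∎

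### Proof of Lemma 4

The hypotheses imply $k\ge4^D/c_0^2$. Hence $D\le k\le L$ and $L\le c_0km$. We take $c_0$ sufficiently small throughout.

Suppose that the conclusion fails. Given the Gaussian vectors, choose $(\tilde g_i,\tilde h_j,S_j)_{i,j}$ uniformly among the choices that maximize the number of pairs satisfying (1). The joint law is invariant under separate permutations of the indices $i$ and $j$. Each pair therefore satisfies (1) with probability greater than $1/4$.

*Step 1: conditioning on a few rows.* Put $X_i=(g_i,\tilde g_i)$, $Y=(h_1,\tilde h_1,S_1)$ and $F_t=(X_1,\dots,X_t)$. Let $T=\lfloor akm/(200L)\rfloor$, so that $1\le T\le m/2$.

The vectors $g_{t+1},\dots,g_m,h_1,\dots,h_m$ are independent of each other and of $g_1,\dots,g_t$. The rest of $F_t$ has entropy at most $tL$. By (T6) and symmetry,
$$(m-t)\,I(g_{t+1};F_t)+m\,I(h_1;F_t)\le tL.$$
For $t\le T$, both mutual informations are thus at most $2TL/m\le ak/100$. By the chain rule,
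$$\sum_{t<T}I(X_{t+1};Y\mid F_t)=I(F_T;Y)\le I(F_T;h_1)+L\le2L.$$
We can therefore fix $t<T$ with
$$I(X_{t+1};Y\mid F_t)\le\frac{2L}{T}\le\frac{800L^2}{akm}\le\frac D{100}.\tag{4}$$

*Step 2: truncating the densities.* Let $\varphi$ be the conditional density of $g_{t+1}$ given $F_t$, relative to $\gamma_k$. Since $x\ln(1/x)\le1$, we have $\mathbb E(\ln\varphi(g_{t+1}))_+\le ak/100+1$. Markov's inequality gives $\Pr(\varphi(g_{t+1})>e^{ak})\le1/50$. The same bound holds for the conditional density $\psi$ of $h_1$. Also, $\Pr(\|h_1\|^2>4k)\le1/50$.

Let $\mathcal H$ be the event that the pair $(t+1,1)$ satisfies (1) and that
$$\varphi(g_{t+1})\le e^{ak},\qquad\psi(h_1)\le e^{ak},\qquad\|h_1\|^2\le4k.$$
Then $\mathbb P(\mathcal H)\ge1/4-3/50>1/8$.

*Step 3: comparison with independent sides.* Let $\mathbb P'$ be the law under which $X_{t+1}$ and $Y$ are drawn independently from their conditional laws given $F_t$. For each value of $F_t$, the laws of $X_{t+1}$ and $(h_1,\tilde h_1)$, restricted by the three conditions above, satisfy the hypotheses of Lemma 3. Given $Y$, the set $S_1$ is fixed and has at most $q$ points. Hence
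$$\mathbb P'(\mathcal H)\le Cqw/\sqrt k\le e^{-8}2^{-D}.$$
Now (T6) gives
$$I(X_{t+1};Y\mid F_t)=\mathrm{KL}(\mathbb P\|\mathbb P')\ge\tfrac18(8+D\ln2)-\ln2>\frac D{100},$$
which contradicts (4). ∎

### Proof of Proposition 1

Put $\alpha=a/1080$ and $\delta=c_12^{-b-D}$, where $c_1=\min\{\alpha,c_0/40\}$. Let $\mathcal M$ be the set of columnwise $b$-bit matrices with $\sigma_{2k+1}\le\delta\sqrt{k/n}$. We show that $P$ is far from $\mathcal M$. Taking $c$ small makes $k$ and $n/k$ as large as needed.

Realize $P$ as the projection onto the column space of an $n\times k$ standard Gaussian matrix $G$. We have
$$\mathbb E\|GG^{\mathsf T}-nP\|_F^2=\mathbb E\|G^{\mathsf T}G-nI\|_F^2=nk(k+1).$$
Thus, with probability at least $3/4$,
$$\|GG^{\mathsf T}-nP\|_F\le\alpha n\sqrt k.\tag{5}$$
Suppose that (5) holds and that some $M\in\mathcal M$ has $\|M-P\|_F\le\alpha\sqrt k$.

*Step 1: factoring the perturbation.* Let $M_0$ be a best rank-$2k$ approximation of $M$, so that $\|M-M_0\|_F\le\delta\sqrt k$. The matrix $Z=nM_0-GG^{\mathsf T}$ has rank at most $3k$ and Frobenius norm at most $3\alpha n\sqrt k$. Its singular values therefore sum to at most $6\alpha nk$. The SVD gives $Z=Z_1Z_2^{\mathsf T}$ with $Z_i\in\mathbb R^{n\times3k}$ and $\|Z_i\|_F^2\le6\alpha nk$.

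Stochastically round $Z_1,Z_2$ to matrices $\tilde G,\tilde H$ with entries in $\delta\mathbb Z$. Then
$$\mathbb E\|\tilde G\tilde H^{\mathsf T}-Z\|_F^2\le\frac{\delta^2n}{4}\big(\|Z_1\|_F^2+\|Z_2\|_F^2\big)+\frac{3\delta^4n^2k}{16}\le\delta^2n^2k.$$
So some outcome satisfies
$$\|nM-GG^{\mathsf T}-\tilde G\tilde H^{\mathsf T}\|_F\le2\delta n\sqrt k.\tag{6}$$
Every outcome satisfies $\|\tilde G\|_F^2,\|\tilde H\|_F^2\le18\alpha nk$.

*Step 2: most entries satisfy (1).* Let $m=\lfloor n/2\rfloor\ge n/3$. For $i,j\le m$, let $g_i,\tilde g_i$ be row $i$ of $G,\tilde G$, and let $h_j,\tilde h_j$ be row $m+j$ of $G,\tilde H$. The positions $(i,m+j)$ are all off the diagonal. Discard the following pairs $(i,j)$:

- Pairs with $\|\tilde g_i\|^2>ak$ or $\|\tilde h_j\|^2>ak$. Each factor has at most $18\alpha n/a\le m/20$ such rows, so there are at most $m^2/10$ such pairs. Replace these rows by zero.
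- Pairs whose entry in the matrix of (6) exceeds $20\delta\sqrt k$ in absolute value. There are at most $n^2/100\le m^2/10$.
- Pairs with $|\langle g_i,h_j\rangle|>k$. By (5), $\|GG^{\mathsf T}\|_F\le2n\sqrt k$, so there are at most $4n^2/k\le m^2/10$.

Every remaining pair has $|nM_{i,m+j}|\le3k$. Form $S_j$ by taking the off-diagonal entries of column $m+j$ of $nM$ that lie in $[-3k,3k]$ and rounding them to the nearest integer. Then $|S_j|\le q:=2^b$, and more than $m^2/2$ pairs satisfy (1) with $w=20\delta\sqrt k+1$.

*Step 3: applying Lemma 4.* Let $\mathcal E$ consist of the points of $\delta\mathbb Z^{3k}$ of squared norm at most $ak$. Let $\mathcal S$ consist of the subsets of $\mathbb Z\cap[-3k,3k]$ with at most $q$ elements. Neither family depends on $G$. A volume comparison gives $|\mathcal E|\le(5/\delta)^{3k}$, and clearly $|\mathcal S|\le(6k+2)^q$. Since $D\le b$ and $q\le\sqrt k$, we can take $L=Ckb$.

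The upper bound on $k$ gives $L^2\le c_0Dkm$. The lower bound on $k$ gives
$$qw=20c_12^{-D}\sqrt k+2^b\le c_02^{-D}\sqrt k.$$
By Lemma 4, the outcome of Step 2 is impossible with probability at least $1/2$. Together with (5), this gives
$$\Pr\big(\operatorname{dist}_F(P,\mathcal M)\ge\alpha\sqrt k\big)\ge1/4.$$

Finally, $P$ has the law of $UP_0U^{\mathsf T}$ for a fixed projection $P_0$ and Haar $U\in SO(n)$. The distance to $\mathcal M$ is 2-Lipschitz in $U$. Apply (T3) with deviation $\alpha\sqrt k/4$. The last display forces the mean distance to be at least $3\alpha\sqrt k/4$. The distance therefore exceeds $\alpha\sqrt k/2$ with probability at least $1-2e^{-c'nk}\ge1-e^{-n}$, where $c'>0$ is absolute. Taking $c\le\min\{\alpha/2,c_1\}$ completes the proof. ∎

### Proof of Theorem 2

In this proof, $c\le1$ is the constant of Proposition 1. Put $k=\lfloor cDn/b^2\rfloor$ and $A=I+(\kappa-1)P$, where $P$ is a uniformly random projection of rank $k$. The hypothesis says that both $\kappa$ and $\sqrt n$ are at least $2^{b+D+C}b$. For large $C$, it follows that Proposition 1 applies, that $k\ge cDn/(2b^2)$, and that
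$$c\,2^{-b-D}\kappa\sqrt{k/n}\ge16,\qquad17\sqrt n\le\tfrac c8\kappa\sqrt k.\tag{7}$$
In particular, $\kappa\sqrt k\le\|A\|_F\le2\kappa\sqrt k$. Assume the event of Proposition 1, and let $\widehat A$ be PD and columnwise $b$-bit.

If $\|\widehat A-A\|_F\le\frac c4\|A\|_F$, then $\|\widehat A/\kappa-P\|_F\le\frac c2\sqrt k+\sqrt n/\kappa\le c\sqrt k$. By Proposition 1 and (7),
$$\|\widehat A-A\|_F\le\tfrac c4\|A\|_F\quad\Longrightarrow\quad\sigma_{2k+1}(\widehat A)>16.\tag{8}$$

*Frobenius norm.* If the premise of (8) fails, the error exceeds $c/4\ge(c/4)\sqrt D/b$. Otherwise, $\widehat A^{-p}$ has at least $2k+1$ eigenvalues below $16^{-p}\le1/2$, while $A^{-p}$ has $n-k$ eigenvalues equal to one. The Hoffman–Wielandt inequality [19] gives $\|\widehat A^{-p}-A^{-p}\|_F^2\ge k/4$. Since $\|A^{-p}\|_F^2\le n$, the error is at least
$$\tfrac12\sqrt{k/n}\ge\sqrt{c/8}\,\frac{\sqrt D}b.$$

*Spectral norm.* Suppose that $\operatorname{err}_2(\widehat A,A)\le c/16$. By Weyl's inequality, at least $n-k$ eigenvalues of $\widehat A^{-p}$ are at least $1/2$. Thus $\sigma_{k+1}(\widehat A)\le2^{1/p}\le16$, and
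$$\sigma_{2k+1}(\widehat A-A)\le\sigma_{k+1}(\widehat A)+\sigma_{k+1}(A)\le17.$$
Using (7), we obtain
$$\|\widehat A-A\|_F\le\tfrac c{16}\kappa\sqrt{2k}+17\sqrt n\le\tfrac c4\|A\|_F.$$
Now (8) contradicts $\sigma_{k+1}(\widehat A)\le16$. ∎

### Proof of Proposition 2

Let $f(x)=x/(1+|x|)$. For $x=\sqrt n\,U_{ij}$, round $f(x)$ toward zero to a multiple of $2^{1-b}$, and let $\sqrt n\,V_{ij}$ be the preimage of the result under $f$. This uses fewer than $2^b$ values. By the mean value theorem, $\sqrt n\,|V_{ij}-U_{ij}|\le2^{1-b}(1+|x|)^2$. Since $\mathbb Ex^4\le3$, we obtain $\mathbb E\|V-U\|_F^2\le Cn4^{-b}$.

A nearest orthogonal matrix $Q$ satisfies $\|Q-U\|_F\le2\|V-U\|_F$. To break ties symmetrically, apply a fixed rule after a uniformly random permutation of the columns, and then undo the permutation. The column errors $q_i-u_i$ are then exchangeable, so $\mathbb E\|q_i-u_i\|^2\le C4^{-b}$ for every $i$. As in [1, Lemma 1],
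$$\|Q\Lambda^sQ^{\mathsf T}-U\Lambda^sU^{\mathsf T}\|_F^2\le4\|(Q-U)\Lambda^s\|_F^2=4\sum_i\lambda_i^{2s}\|q_i-u_i\|^2.$$
Divide by $\|A^s\|_F^2$, take expectations and sum over $s\in\{1,-p\}$. This gives $\mathbb E\operatorname{err}_F^2\le C4^{-b}$. ∎

### Proof of Corollary 1

Theorem 1 gives the upper bound. For the lower bound, let $C$ be the constant of Theorem 2 and put $b=\lfloor b^*-\log\ell-C-1\rfloor$. If $b<1$, there is nothing to prove. Otherwise $b\le\ell$, so Theorem 2 applies with $D=1$. With probability greater than $1/2$, every PD $b$-bit matrix then has spectral error at least $c$ and Frobenius error at least $c/\ell$. Hence $b_\star(\eta)>b$ in both stated ranges of $\eta$. ∎
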